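# SHARPNESS AND LOCAL RADEMACHER COMPLEXITY AT THE LEARNED PARAMETER: OPTIMAL EXCESS-RISK BOUNDS AND A √2 THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sharpness-aware training inspects the loss in a ball around the learned parameter. A recent excess-risk bound combines sharpness with local Rademacher complexity, but evaluates both at an unknown population-risk minimizer. We prove a bound that evaluates both at the learned parameter, for every norm and every perturbation radius $r$. It involves the smaller of the sharpness and twice the complexity, has a fast remainder, and needs no realizability assumption. Moving the center costs an Occam penalty whose Kraft inequality is required only on $r$-separated sets. We show that this condition is also necessary. Suppose the learned parameter lies within Euclidean distance $\rho$ of the minimizer in $\mathbb R^d$. The optimal remainder then has order $1/n$ for $r>\sqrt2\rho$, order $\log(d+1)/n$ for $r=\sqrt2\rho$, and order $d/n$ for $r<\sqrt2\rho$. Covering arguments, by contrast, pay for the dimension at every $r<2\rho$. We also determine the threshold for every $\ell_p$ norm with $1\le p<\infty$, and give a dimension-free version whose radius is measured from the data.

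## 1 INTRODUCTION

Sharpness-aware minimization (SAM) favors parameters whose training loss stays small under perturbation (Foret et al., 2021). To justify this preference, one needs to know what the loss landscape near a trained model says about its population risk.

Anonymous (2026) approaches the question through two quantities. Sharpness records the largest increase of the average loss in a ball. Local Rademacher complexity records how the individual losses vary in that ball. The main theorem of that paper bounds the excess risk of a learned parameter $\widehat w$ using both, provided that $\widehat w$ is within distance $\rho$ of a population-risk minimizer $w^\star$. The ball is centered at $w^\star$, so the bound cannot be evaluated. The accompanying algorithm uses the current iterate as the center.

We show that the theorem becomes false if $w^\star$ is simply replaced by $\widehat w$. A ball of radius $2\rho$ around $\widehat w$ is safe, because it contains the original ball. For smaller radii, existing covering and PAC-Bayesian bounds grow with the number of parameters. Norton & Royset (2023) suggest that this dependence may come from the method of proof. We determine, for every radius, how much of it is necessary.

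The main difficulty is that symmetrization does not apply to a ball with a data-dependent center. We therefore fix the Rademacher signs first. The examples with negative sign are used to rank all parameters, and a separated set is selected greedily in that order. Every parameter then has a selected neighbor that ranks at least as high. The examples with positive sign form an independent test set for these neighbors. Averaging over the signs produces the Rademacher complexity of each parameter's own ball.

The contributions are the following.

- We bound the excess risk by sharpness and local Rademacher complexity at the learned parameter, with optimal leading constants (Theorem 3.4). For normalized losses, a special case gives the earlier theorem with two of its terms deleted (Corollary 3.5).
- We show that the bound is dimension-free once $r>\sqrt2\rho$, and we replace the assumed distance $\rho$ by an observed one (Theorems 4.1 and 4.2).
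- We characterize the valid remainders and prove matching lower bounds. In particular, $\sqrt2$ is the exact threshold (Theorems 5.1 and 5.2, Corollary 5.3).

### 1.1 RELATED WORK

**Sharpness and Generalization:** Foret et al. (2021) prove a PAC-Bayesian bound with complexity of order $d\log(1+\|w\|_2^2/r^2)$, assuming that Gaussian perturbation does not lower the population risk. The closest result to ours is due to Norton & Royset (2023). They cover the parameter set by balls of radius $r/2$ and test the point of largest population risk in each ball. We borrow the idea of testing a worst nearby point. On a parameter ball of radius $\rho$, their cover needs at least $(2\rho/r)^d$ elements. At $r=3\rho/2$ their complexity term is thus at least $d\log(4/3)$, while ours is $\log 9$. Their argument does not treat Rademacher complexity.

Schliserman et al. (2025) show that flat minima can overfit even for smooth convex losses. Our lower bounds use independent coordinates as they and Feldman (2016) do, and weakly biased signs as in Massart & Nédélec (2006). Cheng et al. (2026) observe experimentally that sharpness explains generalization better at larger perturbation scales.

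**Local Rademacher Complexity and Data-Dependent Classes:** Bartlett et al. (2005) and Koltchinskii (2006) obtain fast, data-dependent excess-risk bounds. Their local classes are determined by a fixed point over the whole hypothesis class, so they may contain parameters far from $\widehat w$. Offset complexities (Liang et al., 2015; Kanade et al., 2024) also take a supremum over the whole class.

Other bounds allow a data-dependent class at the price of stability (Foster et al., 2019), outputs on other samples (Sachs et al., 2023), or a divergence from a prior on sets (Dupuis et al., 2024). Li & Xu (2026) use the prior mass of balls. Our bounds use the training losses in one ball and a packing condition at the same radius.

The link between sample splitting and Rademacher penalties appears in Bartlett et al. (2002), and our use of exponential moments follows Zhang (2006). The packing inequalities come from Blichfeldt (1929), Rankin (1955), and Wells & Williams (1975).

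## 2 NOTATION AND PRELIMINARIES

**Notations.** The sample $S=(z_1,\dots,z_n)$ is drawn i.i.d. from $\mathcal D$. The parameter set $\mathcal W\subseteq\mathbb R^d$ is closed, and $\|\cdot\|$ is any norm unless one is specified. The loss $\ell(w;z)\ge0$ is measurable in $z$ and continuous in $w$. Continuity serves only to handle suprema, and it is automatic for finite $\mathcal W$. We write $L_S$ and $L_{\mathcal D}$ for the empirical and population risks, and $\mathcal E(w)=L_{\mathcal D}(w)-\inf_{\mathcal W}L_{\mathcal D}$. The point $w^\star$ is a population-risk minimizer, and $\log(1/0)=\infty$.

**Preliminaries.** For $r>0$, let
$$\mathcal W_r(w)=\{v\in\mathcal W:\|v-w\|\le r\},\qquad \mathcal G_r(w)=\{\ell(v;\cdot)-\ell(w;\cdot):v\in\mathcal W_r(w)\}.$$
With independent uniform signs $\sigma_i$, define
$$\mathrm{Sharp}_{S,r}(w)=\max_{g\in\mathcal G_r(w)}\frac1n\sum_{i=1}^n g(z_i),\qquad R_S(\mathcal G_r(w))=\mathbb E_\sigma\max_{g\in\mathcal G_r(w)}\frac1n\sum_{i=1}^n\sigma_ig(z_i).$$
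A parameter $w$ satisfies the Bernstein condition with constant $\nu>0$ if
$$\mathbb E_z\big(\ell(w;z)-\ell(w^\star;z)\big)^2\le\nu\,\mathcal E(w).\tag{1}$$

The result that we improve is stated next. We make explicit the requirement $L_S(\widehat w)\le L_S(w^\star)$, which every empirical risk minimizer meets.

**Theorem 2.1** (Anonymous, 2026, Theorem 3.5). *Use the Euclidean norm. Suppose that $0\le\ell\le a$ and (1) hold on $\mathcal W_\rho(w^\star)$, and that $L_{\mathcal D}(w^\star)\le\eta$. Let $\widehat w\in\mathcal W_\rho(w^\star)$ satisfy $L_S(\widehat w)\le L_S(w^\star)$. Put $x=\log(4/\delta)/n$. With probability at least $1-\delta$,*
$$\mathcal E(\widehat w)\le8R_S(\mathcal G_\rho(w^\star))+\sqrt{8\nu\,\mathrm{Sharp}_{S,\rho}(w^\star)\,x}+\sqrt{8a\eta x}+2\sqrt{\nu a}\,(2x)^{3/4}+\tfrac{32}3x.\tag{2}$$

Our proofs do not use this theorem.

## 3 EXCESS-RISK ANALYSIS AT THE LEARNED PARAMETER

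We begin with the object that sets the price of a data-dependent center.

**Definition 3.1** (Gauge). A set is *$r$-separated* if its distinct points are at distance greater than $r$. A function $\pi:\mathcal W\to[0,1]$ is an *$r$-gauge* if
$$\sum_{v\in V}\pi(v)\le1\quad\text{for every finite $r$-separated }V\subseteq\mathcal W.$$

A classical Occam bound requires this sum to be at most one over the entire class. A gauge can be much larger. For example, if the largest $r$-separated subset of $U$ has $M$ points, then $\mathbf 1_U/M$ is an $r$-gauge. A gauge may depend on $\mathcal D$, but not on $S$.

Next we place sharpness and Rademacher complexity in one family.

**Definition 3.2** (Weighted sharpness). Fix $q\in(0,1]$ and $\theta\in\mathbb R$. Let $J\subseteq\{1,\dots,n\}$ contain each index independently with probability $q$. Set $\xi_i=1/q$ for $i\in J$ and $\xi_i=\theta$ otherwise. Define
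$$K_{J,r}(w)=\max_{g\in\mathcal G_r(w)}\frac1n\sum_{i=1}^n\xi_ig(z_i),\qquad K_{S,r}(w)=\mathbb E_JK_{J,r}(w).$$

The following choices are of interest.

| $(q,\theta)$ | $K_{S,r}(w)$ |
|---|---|
| $q=1$ | $\mathrm{Sharp}_{S,r}(w)$ |
| $(1/2,-2)$ | $2R_S(\mathcal G_r(w))$ |
| $(m/n,0)$ | average sharpness on mini-batches of expected size $m$, normalized by $m$ |
| $(1/2,-6)$ | the offset complexity $\mathbb E_\sigma\max_g\frac1n\sum_i(4\sigma_i-2)g(z_i)$ |

The next lemma needs neither a bounded loss nor a variance condition.

**Lemma 3.3.** *Fix $q,\theta$, an $r$-gauge $\pi$, a number $\lambda>0$, and a bounded measurable function $b(z)$. Put*
$$h_w=\ell(w;\cdot)-b,\qquad \Lambda(w)=-\lambda^{-1}\log\mathbb E_ze^{-\lambda h_w(z)}.$$
*With probability at least $1-\delta$, simultaneously for all $w\in\mathcal W$,*
$$\Lambda(w)\le\frac1n\sum_{i=1}^nh_w(z_i)+K_{S,r}(w)+\frac1{\lambda qn}\log\frac1{\pi(w)\delta}.\tag{3}$$

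Appendix A contains the proof. As a first consequence, suppose that $0\le\ell\le a$, and take $b=0$ and $\pi=\mathbf 1_U/M$. Hoeffding's lemma gives $\Lambda\ge L_{\mathcal D}-\lambda a^2/8$. Optimizing $\lambda$ shows that, with probability at least $1-\delta$,
$$L_{\mathcal D}(w)\le L_S(w)+K_{S,r}(w)+a\sqrt{\frac{\log(M/\delta)}{2qn}}\qquad\text{for all }w\in U.$$
For $q=1$, this replaces the covering number at radius $r/2$ in Norton & Royset (2023) by the packing number at radius $r$, which is never larger.

Under the Bernstein condition we obtain the main result.

**Theorem 3.4.** *Suppose that $\ell(w^\star;z)\le a$ for all $z$. Fix $q,\theta$, an $r$-gauge $\pi$, $\nu>0$, and $\gamma,\delta\in(0,1)$. With probability at least $1-\delta$, every $w\in\mathcal W$ that satisfies (1) obeys*
$$(1-\gamma)\,\mathcal E(w)\le L_S(w)-L_S(w^\star)+K_{S,r}(w)+\Big(\frac\nu{2\gamma}+\frac a3\Big)\frac1{qn}\log\frac1{\pi(w)\delta}.\tag{4}$$
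*In particular, with probability at least $1-\delta$, every $\widehat w$ that satisfies (1) and $L_S(\widehat w)\le L_S(w^\star)$ obeys*
$$(1-\gamma)\,\mathcal E(\widehat w)\le\min\big\{\mathrm{Sharp}_{S,r}(\widehat w),\,2R_S(\mathcal G_r(\widehat w))\big\}+\Big(\frac\nu\gamma+\frac{2a}3\Big)\frac1n\log\frac2{\pi(\widehat w)\delta}.\tag{5}$$

The proof is in Appendix B. Both empirical quantities in (5) are centered at $\widehat w$. The loss has to be bounded only at $w^\star$, and the Bernstein condition is needed only at $\widehat w$. The realizability parameter $\eta$ does not appear.

**Corollary 3.5.** *Under the assumptions of Theorem 2.1, put $x=\log(1/\delta)/n$. With probability at least $1-\delta$,*
$$\mathcal E(\widehat w)\le8R_S(\mathcal G_\rho(w^\star))+\min\Big\{\tfrac{16}3\nu x,\ 2\sqrt{\nu a}\,(2x)^{3/4}\Big\}+\tfrac83ax.$$

This is also proved in Appendix B. The last term of (2) has no factor $a$, so we compare the two bounds for normalized losses. For $a\le4$, the corollary implies (2) with its sharpness term and its $\eta$ term removed.

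Combining the two quantities inside one maximum can be better than taking their minimum. Consider $\ell(w;z)=\frac12\|w-z\|_2^2$ on $\mathbb R^d$, with $\|z\|_2\le1$ and $\widehat w$ the sample mean. The sharpness is $r^2/2$. The Rademacher complexity is at least of order $r/\sqrt n$ when the sample variance is of order one. For $(q,\theta)=(1/2,-6)$, however, Appendix B shows that
$$K_{S,r}(\widehat w)\le 8/n+\tfrac32r^2e^{-n/32}.\tag{6}$$

## 4 DIMENSION-FREE BOUNDS

We now construct explicit gauges, and then let the data choose the radius.

### 4.1 DISTANCE-DEPENDENT GAUGES

Fix a point $u$ that does not depend on $S$, such as the initialization or $w^\star$. By comparing volumes, an $r$-separated set within distance $kr/2$ of $u$ has at most $(k+1)^d$ points. Hence $\pi(w)=k^{-1}(k+1)^{-d-1}$, with $k=\lfloor2\|w-u\|/r\rfloor+1$, is an $r$-gauge. It satisfies
$$\log\frac1{\pi(w)}\le(d+2)\log\Big(2+\frac{2\|w-u\|}r\Big).$$
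Theorem 3.4 therefore applies at every radius without assuming that $\widehat w$ is near $w^\star$. Closer to $u$, a function from Blichfeldt's work on sphere packing removes the dimension.

**Theorem 4.1.** *Use the $\ell_p$ norm with $1\le p<\infty$, and let $c_p=2^{\max\{1/p,\,1-1/p\}}$. For every $u\in\mathbb R^d$,*
$$\pi(w)=\Big(1-\big(c_p\|w-u\|_p/r\big)^p\Big)_+\tag{7}$$
*is an $r$-gauge. Thus, if $\|\widehat w-u\|_p\le\rho$ and $r>c_p\rho$, then (4) and (5) hold with $\pi(\widehat w)$ replaced by $1-(c_p\rho/r)^p$.*

*In particular, under the assumptions of Theorem 2.1, with probability at least $1-\delta$,*
$$\mathcal E(\widehat w)\le2\min\big\{\mathrm{Sharp}_{S,3\rho/2}(\widehat w),\,2R_S(\mathcal G_{3\rho/2}(\widehat w))\big\}+\Big(4\nu+\frac{4a}3\Big)\frac{\log(18/\delta)}n.\tag{8}$$

Appendix C gives the proof. The ball in (8) need not contain $\mathcal W_\rho(w^\star)$. Nor can (8) be obtained from a union bound over cells of diameter $3\rho/2$. By the isodiametric inequality, at least $(4/3)^d$ such cells are needed to cover a ball of radius $\rho$.

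The margin-dependent estimate of $R_S(\mathcal G_r(w))$ in Anonymous (2026, Theorem 4.1) is deterministic. Under its hypotheses it can be inserted into (5) or (8), which gives a risk bound in terms of the margins of the trained model.

### 4.2 MEASURING THE RADIUS FROM THE DATA

The proof of Lemma 3.3 conditions on the examples outside $J$. The point $u$ may therefore be computed from those examples, for instance by retraining on them.

**Theorem 4.2.** *Use the Euclidean norm and fix $\rho_0>0$. For each $J$, let $u_J\in\mathbb R^d$ be a measurable function of $(z_i)_{i\notin J}$. Put*
$$k_J(w)=\lfloor\|w-u_J\|_2/\rho_0\rfloor+1,\qquad r_J(w)=\tfrac32\rho_0k_J(w).$$
*Then (3) and (4) remain valid with $K_{S,r}(w)$ replaced by $\mathbb E_JK_{J,r_J(w)}(w)$, and with $\log(1/\pi(w))$ replaced by*
$$\mathbb E_J\log\big(9k_J(w)(k_J(w)+1)\big).$$

The proof is in Appendix D. Both new terms are observable, and neither contains the dimension. The radius is small whenever retraining on a subsample moves the solution little. No stability or Lipschitz property is assumed.

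## 5 OPTIMALITY

In this section $\mathcal W=\mathbb R^d$ and losses take values in $[0,1]$. Call $w$ *flat* if $\ell(v;z_i)=0$ for all $v\in\mathcal W_r(w)$ and all $i$. A flat point is an empirical risk minimizer, and all its weighted sharpnesses vanish.

### 5.1 THE GAUGE CONDITION IS NECESSARY

Consider any risk bound computed from $w$ and the training losses on $\mathcal W_r(w)$. At flat points it reduces to a function $B(w)$. The next theorem identifies the valid functions.

**Theorem 5.1.** *For $B:\mathbb R^d\to[0,1]$, let $F(B)$ be the supremum, over losses and distributions, of the outer probability that some flat $w$ has $\mathcal E(w)>B(w)$. Let*
$$\Sigma(B)=\sup_V\sum_{v\in V}(1-B(v))^n,$$
*where $V$ ranges over finite $r$-separated sets. Then*
$$1-e^{-\Sigma(B)}\le F(B)\le\Sigma(B).$$
*Consequently, if $F(B)\le\delta\le1/2$, there is an $r$-gauge $\pi$ such that*
$$B(w)\ge\frac12\min\Big\{1,\ \frac1n\log\frac1{2\delta\,\pi(w)}\Big\}\qquad\text{for all }w.$$
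*The lower bounds use only infinitely differentiable losses with $\eta=0$ and $a=\nu=1$.*

Thus, up to constants, every valid remainder is at least as large as one supplied by Theorem 3.4.

### 5.2 THE CRITICAL RADIUS

Let $M$ be the largest size of an $r$-separated subset of a ball of radius $\rho$. Under the assumption $\widehat w\in\mathcal W_\rho(w^\star)$, Theorem 3.4 gives a remainder of order $(\nu+a)\log(M/\delta)/n$. This order is optimal for every norm.

**Theorem 5.2.** *Let $\delta\le1/2$ and $t=\log(M/\delta)$. In each case below there are an infinitely differentiable loss, a distribution for which (1) holds everywhere, and an empirical risk minimizer $\widehat w\in\mathcal W_\rho(w^\star)$, such that the stated event has probability greater than $\delta$.*

*(a) For $\nu=1$ and $\eta=0$: the point $\widehat w$ is flat and $\mathcal E(\widehat w)\ge\frac12\min\{1,\frac1n\log\frac M{2\delta}\}$.*

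*(b) For any $\nu\ge1$ with $32\le t\le n/(2\nu^2)$:*
$$\mathcal E(\widehat w)=\frac{\nu t}{2n},\qquad 2R_S(\mathcal G_r(\widehat w))\le\frac{\nu\sqrt{2t}}n\le\frac12\mathcal E(\widehat w).$$

**Corollary 5.3.** *Use the Euclidean norm, and fix $r/\rho$, $\gamma$, $\delta\le1/4$, and $a=\nu=1$. For $\widehat w\in\mathcal W_\rho(w^\star)$, the smallest possible remainder in (5) has the following order, truncated at one.*

| Radius | Packing number | Optimal remainder |
|---|---|---|
| $r>\sqrt2\rho$ | $M\le(1-2\rho^2/r^2)^{-1}$ | $1/n$ |
| $r=\sqrt2\rho$ | $M=d+1$ | $\log(d+1)/n$ |
| $r<\sqrt2\rho$ | $\frac d2\big(1-\frac{r^2}{2\rho^2}\big)^2\le\log M\le d\log\big(1+\frac{2\rho}r\big)$ | $d/n$ |

*For the $\ell_p$ norm, a remainder that tends to zero uniformly in $d$ exists when $r>c_p\rho$ and does not exist when $r<c_p\rho$.*

These three results are proved in Appendix E, together with two further facts.

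- Neither the coefficient $1$ of the sharpness nor the coefficient $2$ of the complexity in (5) can be lowered.
- For the Euclidean norm with $r=\rho$ and $d\ge6n+13$, a flat $\widehat w\in\mathcal W_\rho(w^\star)$ can have excess risk $1/2$ with probability $0.99$. Hence (2) fails if its center is moved to $\widehat w$ without enlarging the radius.

## 6 CONCLUSION

Sharpness and local Rademacher complexity at the learned parameter each control the excess risk, up to a penalty determined by packing at the perturbation radius. In Euclidean space, the penalty becomes dimension-free exactly when that radius exceeds $\sqrt2$ times the localization radius. The lower bounds are worst-case over losses, so particular architectures may admit smaller radii. Our argument uses the symmetry of the neighborhood relation and does not cover parameter-dependent norms.

## REPRODUCIBILITY STATEMENT

The paper is theoretical. Its assumptions appear in Section 2 and in the individual statements, and the proofs are in Appendices A–E.

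## A PROOF OF LEMMA 3.3

Since $h_w$ is bounded below uniformly in $w$, the function $\Lambda$ is finite. It is continuous by dominated convergence. For a fixed set $J$, define
$$Y_J=\sup_{w\in\mathcal W}\pi(w)\exp\Big\{\lambda\sum_{i\in J}\big(\Lambda(w)-h_w(z_i)\big)-\lambda qnK_{J,r}(w)\Big\}.$$
We claim that, for every fixed value of $(z_i)_{i\notin J}$,
$$\mathbb E_{(z_i)_{i\in J}}Y_J\le1.\tag{9}$$

**Finitely many centers.** First restrict the supremum to a finite set $U\subseteq\{\pi>0\}$. The maximum defining $K_{J,r}(w)$ still runs over all of $\mathcal W_r(w)$. Put
$$H(w)=\log\pi(w)+\lambda|J|\Lambda(w)+\lambda q\theta\sum_{i\notin J}h_w(z_i),$$
$$T(w)=\log\pi(w)+\lambda\sum_{i\in J}\big(\Lambda(w)-h_w(z_i)\big).$$
By the definition of the weights,
$$H(w)-T(w)=\lambda q\sum_{i=1}^n\xi_ih_w(z_i).\tag{10}$$

Scan $U$ in decreasing order of $H$, breaking ties by a fixed rule. Keep a point if its distance from every previously kept point exceeds $r$. The resulting set $V$ has three properties:

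1. It is $r$-separated.
2. It does not depend on $(z_i)_{i\in J}$.
3. Every $w\in U$ has some $v\in V\cap\mathcal W_r(w)$ with $H(v)\ge H(w)$.

For such a pair, $h_v-h_w\in\mathcal G_r(w)$. Equation (10) therefore gives
$$T(w)\le T(v)+\lambda q\sum_{i=1}^n\xi_i\big(h_v(z_i)-h_w(z_i)\big)\le T(v)+\lambda qnK_{J,r}(w).$$
Hence
$$\max_{w\in U}e^{T(w)-\lambda qnK_{J,r}(w)}\le\sum_{v\in V}e^{T(v)}.$$
For each fixed $v$, independence and the definition of $\Lambda$ give $\mathbb E e^{T(v)}=\pi(v)$. By properties 1 and 2, the right side has expectation $\sum_{v\in V}\pi(v)\le1$.

**All centers.** Choose a countable set $U_\infty\subseteq\mathcal W$ such that $\{(w,\pi(w)):w\in U_\infty\}$ is dense in the graph of $\pi$. The function $K_{J,r}$ is upper semicontinuous. Indeed, if $w_k\to w$, then any sequence of maximizers $v_k\in\mathcal W_r(w_k)$ is bounded and has all its limit points in $\mathcal W_r(w)$.

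It follows that the supremum defining $Y_J$ equals the supremum over $U_\infty$. Thus $Y_J$ is measurable. Monotone convergence along finite subsets of $U_\infty$ proves (9).

**Averaging over $J$.** By (9) and Markov's inequality, $\mathbb E_JY_J\le1/\delta$ with probability at least $1-\delta$. For every $J$ and every $w$ with $\pi(w)>0$,
$$\log\pi(w)+\lambda\sum_{i\in J}\big(\Lambda(w)-h_w(z_i)\big)-\lambda qnK_{J,r}(w)\le\log Y_J.$$
Average over $J$ with $S$ and $w$ fixed. Each index belongs to $J$ with probability $q$, so Jensen's inequality yields
$$\log\pi(w)+\lambda qn\Big(\Lambda(w)-\frac1n\sum_{i=1}^nh_w(z_i)-K_{S,r}(w)\Big)\le\log\mathbb E_JY_J\le\log\frac1\delta.$$
This is (3). ∎

## B PROOFS OF THEOREM 3.4 AND ITS CONSEQUENCES

**Theorem 3.4.** Apply Lemma 3.3 with
$$b=\ell(w^\star;\cdot),\qquad \frac1\lambda=\frac\nu{2\gamma}+\frac a3.$$
Then $h_w\ge-a$, $\mathbb Eh_w=\mathcal E(w)$, and $\lambda a<3$. The function $(e^y-1-y)/y^2$ is increasing on $\mathbb R$, and it is at most $1/(2(1-y/3))$ on $[0,3)$. Therefore
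$$e^{-\lambda h_w}\le1-\lambda h_w+\frac{\lambda^2h_w^2}{2(1-\lambda a/3)}=1-\lambda h_w+\frac{\lambda\gamma}\nu h_w^2.$$
Condition (1), in which both sides are understood to be finite, gives $\mathbb Ee^{-\lambda h_w}\le1-\lambda(1-\gamma)\mathcal E(w)$. Hence $\Lambda(w)\ge(1-\gamma)\mathcal E(w)$, and (3) implies (4).

For (5), apply (4) once with $q=1$ and once with $(q,\theta)=(1/2,-2)$, each with failure probability $\delta/2$. ∎

**Corollary 3.5.** Replace $\mathcal W$ by $\mathcal W_\rho(w^\star)$, and take $r=2\rho$ and $(q,\theta)=(1/2,-2)$. Every ball now equals the whole parameter set, so $\pi\equiv1$ is a gauge. Adding one function to every member of a class leaves its empirical Rademacher complexity unchanged. Thus $K_{S,r}(w)=2R$ for all $w$, where $R=R_S(\mathcal G_\rho(w^\star))\ge0$.

With $\gamma=3/4$, inequality (4) gives
$$\mathcal E(\widehat w)\le8R+\tfrac{16}3\nu x+\tfrac83ax.$$
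Alternatively, $|h_w|\le a$ and Hoeffding's lemma give $\Lambda(w)\ge\mathcal E(w)-\lambda a^2/2$. Taking $\lambda=2\sqrt x/a$ in (3) yields
$$\mathcal E(\widehat w)\le2R+2a\sqrt x.$$
Use the first bound if $\frac{16}3\nu x\le2a\sqrt x$, and the second otherwise. This choice does not depend on $S$. Finally, a minimum is at most the geometric mean, so
$$\min\{\tfrac{16}3\nu x,\,2a\sqrt x\}\le\sqrt{32/3}\,\sqrt{\nu a}\,x^{3/4}\le2\sqrt{\nu a}\,(2x)^{3/4}.\qquad∎$$

**Inequality (6).** Put $G=\frac1n\sum_i\sigma_i(\widehat w-z_i)$ and $\bar\sigma=\frac1n\sum_i\sigma_i$. For the loss difference $g$ induced by a perturbation $\epsilon$ with $\|\epsilon\|_2\le r$,
$$\frac1n\sum_i(4\sigma_i-2)g(z_i)=4\langle\epsilon,G\rangle+(2\bar\sigma-1)\|\epsilon\|_2^2\le8\|G\|_2^2+\tfrac32r^2\mathbf 1\{\bar\sigma>1/4\}.$$
Now use $\mathbb E_\sigma\|G\|_2^2\le1/n$ and $\Pr(\bar\sigma>1/4)\le e^{-n/32}$. ∎

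## C PROOF OF THEOREM 4.1

We use the interpolation argument of Wells & Williams (1975). Consider the linear map
$$(x_i)_{i\le k}\mapsto(x_i-x_j)_{i,j\le k},\qquad x_i\in\mathbb C^d.$$
Give each input coordinate mass $1/k$ and each output coordinate mass $1/k^2$. The map has norm at most $2$ on $L_1$ and on $L_\infty$. On $L_2$ its norm is at most $\sqrt2$, because
$$\frac1{k^2}\sum_{i,j}\|x_i-x_j\|_2^2=\frac2k\sum_i\|x_i\|_2^2-2\Big\|\frac1k\sum_ix_i\Big\|_2^2.$$
By the Riesz–Thorin theorem, the logarithm of the $L_p\to L_p$ norm is convex in $1/p$. That norm is therefore at most $c_p$.

Let $v_1,\dots,v_k$ be $r$-separated. Points at which (7) vanishes do not affect the sum, so assume that $\pi(v_i)>0$ for all $i$. With $x_i=v_i-u$,
$$\frac{k-1}kr^p\le\frac1{k^2}\sum_{i,j}\|x_i-x_j\|_p^p\le\frac{c_p^p}k\sum_i\|x_i\|_p^p.$$
Hence
$$\sum_i\pi(v_i)=k-\sum_i(c_p\|x_i\|_p/r)^p\le1.$$

For (8), take $p=2$, $u=w^\star$, and $r=3\rho/2$. Then $\pi(\widehat w)\ge1/9$. Apply (5) with $\gamma=1/2$. ∎

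## D PROOF OF THEOREM 4.2

For each $J$ and each integer $k\ge1$, put
$$\pi_{J,k}(w)=\tfrac19\mathbf 1\{\|w-u_J\|_2<k\rho_0\}.$$
Once $(z_i)_{i\notin J}$ is fixed, Theorem 4.1 shows that this is a gauge at radius $\frac32k\rho_0$. Let $Y_{J,k}$ be the variable of Appendix A for this gauge and radius. Since the ball in $\pi_{J,k}$ is open, the supremum can be taken over a fixed countable dense subset of $\mathcal W$. Thus $Y_{J,k}$ is measurable, and (9) gives $\mathbb E_SY_{J,k}\le1$.

Set $Z_J=\sum_{k\ge1}Y_{J,k}/(k(k+1))$. With probability at least $1-\delta$, we have $\mathbb E_JZ_J\le1/\delta$. For any $w$, the choice $k=k_J(w)$ satisfies $\pi_{J,k}(w)=1/9$. Therefore
$$\lambda\sum_{i\in J}\big(\Lambda(w)-h_w(z_i)\big)-\lambda qnK_{J,r_J(w)}(w)\le\log Z_J+\log\big(9k_J(w)(k_J(w)+1)\big).$$
Averaging over $J$ and applying Jensen's inequality gives the modified form of (3). The lower bound on $\Lambda$ in Appendix B then gives the modified form of (4). ∎

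## E PROOFS FOR SECTION 5

**The construction.** Let $V$ be finite and $r$-separated, and let $w^\star\notin V$. For each $v\in V$, choose an infinitely differentiable function $\phi_v:\mathbb R^d\to[0,1]$ with $\phi_v(v)=1$. Since the separation is strict, the supports can be made so small that they are disjoint, they avoid $w^\star$, and the support of $\phi_v$ avoids $\mathcal W_r(v')$ for every other $v'\in V$.

Let $z=(z(v))_{v\in V}$ have independent Bernoulli coordinates with means $\varepsilon_v$, and put
$$\ell(w;z)=\sum_{v\in V}z(v)\phi_v(w).$$
Then $0\le\ell\le1$ and $\ell(w^\star;\cdot)=0$. Thus $\eta=0$, and (1) holds with $\nu=1$. Moreover, $\mathcal E(v)=\varepsilon_v$.

The point $v$ is flat exactly when $z_i(v)=0$ for all $i$. These events are independent across $v$, so
$$\Pr(\text{some }v\in V\text{ is flat})\ge1-\exp\Big(-\sum_{v\in V}(1-\varepsilon_v)^n\Big).\tag{11}$$

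**Theorem 5.1.** For the lower bound, discard the points of $V$ with $B(v)=1$, and let $\varepsilon_v\downarrow B(v)$ in (11). Taking the supremum over $V$ gives $F(B)\ge1-e^{-\Sigma(B)}$.

For the upper bound, fix a loss and a distribution. Let $V$ be a maximal $r$-separated subset of $\{w:\mathcal E(w)>B(w)\}$. This set is countable and does not depend on $S$. If some flat $w$ has $\mathcal E(w)>B(w)$, then $w$ is within distance $r$ of some $v\in V$, and so $L_S(v)=0$. Since $\ell\le1$,
$$\Pr(\ell(v;z)=0)\le1-L_{\mathcal D}(v)\le1-B(v).$$
A union bound over $V$ gives $F(B)\le\Sigma(B)$.

If $F(B)\le\delta\le1/2$, then $\Sigma(B)\le-\log(1-\delta)\le2\delta$. Hence $\pi=(1-B)^n/(2\delta)$ is an $r$-gauge, and $B=1-(2\delta\pi)^{1/n}$. The last claim follows from $1-e^{-y}\ge\frac12\min\{1,y\}$ for $y\ge0$. ∎

**Theorem 5.2.** Choose an $r$-separated set $V\subseteq\mathcal W_\rho(w^\star)$ of size $M$. By moving one point slightly if necessary, assume that $w^\star\notin V$.

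(a) Take $\varepsilon_v=1-(2\delta/M)^{1/n}$. Let $\widehat w$ be a flat point of $V$ if there is one, and $w^\star$ otherwise. In both cases $\widehat w$ minimizes $L_S$. By (11), the first case has probability at least $1-e^{-2\delta}>\delta$. The bound on $\mathcal E(\widehat w)$ again follows from $1-e^{-y}\ge\frac12\min\{1,y\}$.

(b) Put $\mu=1/(2\nu)$ and $s=2\nu^2t/n\le1$. Let the coordinates $z(v)$ be independent. Each equals $\pm1$ with probabilities $s(1\pm\mu)/2$, and equals $0$ otherwise. Define
$$\ell(w;z)=\frac12+\frac12\sum_{v\in V}z(v)\phi_v(w).$$
On the support of $\phi_v$, the loss difference from $w^\star$ has mean $s\phi_v/(4\nu)$ and second moment $s\phi_v^2/4$. Thus $w^\star$ is a population-risk minimizer, (1) holds, and $\mathcal E(v)=\nu t/(2n)$.

Let $A_v$ be the event $\sum_iz_i(v)<0$. Write $P$ for the law of $(z_i(v))_{i\le n}$, and $Q$ for the same law with $\mu=0$. Under $Q$, some entry is nonzero with probability at least $1/2$. Given this, the sum is negative with probability at least $1/4$. Hence $Q(A_v)\ge1/8$. Also,
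$$\mathbb E_P\Big(\frac{dQ}{dP}\Big)^2=\Big(1+\frac{s\mu^2}{1-\mu^2}\Big)^n\le e^{4ns\mu^2/3}=e^{2t/3}.$$
The Cauchy–Schwarz inequality gives $P(A_v)\ge e^{-2t/3}/64$. Since $M=\delta e^t$ and $t\ge32$, we get $M\,P(A_v)\ge6\delta$. By independence, some $A_v$ occurs with probability at least $1-e^{-6\delta}\ge1.9\,\delta$.

On this event, a point $\widehat w\in V$ with the most negative sum minimizes $L_S$ over $\mathbb R^d$. Outside it, $\widehat w=w^\star$ is a minimizer.

Let $N_v=\sum_i|z_i(v)|$. Markov's inequality applied to $e^{N_v}$ gives
$$\Pr(N_v\ge4ns)\le e^{(e-5)ns}\le e^{-4t}.$$
Thus $N_v<4ns$ for all $v$, except with probability $\delta e^{-3t}$. Both events therefore hold with probability greater than $\delta$.

For $v=\widehat w$, every member of $\mathcal G_r(v)$ has the form $z\mapsto-c\,z(v)/2$ with $c\in[0,1]$. Consequently,
$$2R_S(\mathcal G_r(v))\le\frac1n\mathbb E_\sigma\Big(\sum_i\sigma_iz_i(v)\Big)_+\le\frac{\sqrt{N_v}}{2n}\le\frac{\nu\sqrt{2t}}n.$$
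For $t\ge32$ this is at most $\nu t/(4n)$. ∎

**Corollary 5.3.** By Theorem 3.4 and Theorem 5.2(a), it suffices to estimate $M$. Center the ball at the origin.

For $r>c_p\rho$, Theorem 4.1 gives $M\le(1-(c_p\rho/r)^p)^{-1}$. For every $r$, comparing volumes gives $M\le(1+2\rho/r)^d$.

For $p=2$ and $r=\sqrt2\rho$, separated points of the ball have pairwise negative inner products. At most $d+1$ vectors in $\mathbb R^d$ have this property (Rankin, 1955), and a regular simplex attains that number.

For $p\le2$ and $r<c_p\rho$, the points $\rho e_1,\dots,\rho e_d$ show that $M\ge d$.

For $p\ge2$ and $r<c_p\rho$, put $\tau=(r/(2\rho))^p<1/2$. Choose a maximal subset of $\{-1,1\}^d$ with pairwise Hamming distances greater than $\tau d$. The Hamming balls of radius $\tau d$ around its points cover the cube. By Hoeffding's inequality, each contains at most a fraction $e^{-2d(1/2-\tau)^2}$ of the cube. Scaling the subset by $\rho d^{-1/p}$ gives an $r$-separated subset of the ball, so
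$$\log M\ge\tfrac d2(1-2\tau)^2.\qquad∎$$

**Failure at the original radius.** For $p=2$ and $r=\rho$, the last inequality gives $\log M\ge d/8$. If $d\ge6n+13$, then $M2^{-n}\ge5$. Take $\varepsilon_v=1/2$ in (11). With probability at least $1-e^{-5}>0.99$, there is a flat point of excess risk $1/2$. At such a point, the right side of (2) with center $\widehat w$ tends to zero as $n$ grows.

**The leading constants.** Let $d=n^2$, $\mathcal W=[0,1]^d$, and $\ell(w;z)=w_z$, with $z$ uniform on $\{1,\dots,d\}$. Use the Euclidean radius $r=\sqrt d$. Then $\pi\equiv1$ is a gauge, $w^\star=0$, and $a=\nu=1$.

Let $\widehat w$ be the indicator vector of the unobserved coordinates. It minimizes $L_S$, and
$$\mathcal E(\widehat w)\ge1-\frac1n,\qquad \mathrm{Sharp}_{S,r}(\widehat w)=1,\qquad R_S(\mathcal G_r(\widehat w))\le\frac12.$$
Letting $n\to\infty$ and then $\gamma\to0$ shows that neither coefficient in (5) can be lowered. ∎
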